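# The Reach of Reductions to Classification: A Space Characterization and a Trichotomy of Learning Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning reduction solves a new task by calling a learner for an old one. Supervised tasks reduce to binary classification, and this paper determines how much further such reductions go. A polynomial-time machine with a low-regret classification oracle solves a task exactly when the task is solvable in space polylogarithmic in the size of the probability table of the data. This holds for every task whose loss is stable under small changes of the distribution. We then classify all tasks whose loss depends on a fixed number of predictions from a finite set. Under dimension-free reductions, each is trivial, equivalent to binary classification, or equivalent to two-way clustering, which is complete. The three classes are unconditionally distinct. With polynomial budgets, reducing clustering of $n$-bit points to classification takes $\Omega(n/\log n)$ adaptive calls, and it can be done in polynomial time if and only if $\mathsf{NP}\subseteq\mathsf{polyL}$.

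## 1 Introduction

Reductions organize learning around a few primitives. Beygelzimer, Dani, Hayes, Langford and Zadrozny [4] showed that one primitive, binary classification, suffices for supervised tasks with finite prediction spaces. They raised two broader questions.

1. Call a Turing machine with a classification oracle a *learning machine*. Which learning problems can it solve?
2. Is there a model that also covers clustering and outlier detection? Does it have a complete task, and does that task differ fundamentally from classification?

They also noted that their definition lets a reduction turn an easy problem into a hard one. We therefore measure the oracle by its *regret*, the excess of its loss over the best possible loss. A reduction then gains nothing by posing unpredictable questions.

This paper answers both questions.

1. We characterize polynomial-time learning machines. They have the power of polylogarithmic-space algorithms that read the whole, exponentially large, probability table of the data. This is so even though the oracle may err adversarially on every call.
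2. We define *relational* tasks, which include clustering, ranking and semi-supervised classification. Two-way clustering is complete for them. Every nontrivial relational task is either complete or equivalent to classification, and a finite linear program decides which. For example, semi-supervised learning with two classes is equivalent to classification, while with three classes it is complete.
3. We prove that clustering differs from classification. The lower bound on adaptive calls is unconditional. Ruling out all polynomial-time reductions is equivalent to proving $\mathsf{NP}\not\subseteq\mathsf{polyL}$, where $\mathsf{polyL}$ denotes polylogarithmic space.

## 2 Prior Work

Regret reductions to classification are known for cost-sensitive prediction [16, 6], probability estimation [17], and ranking of independently drawn items [1]. See [5] for a survey. Density-level outlier detection is a classification problem [22]. These results treat one task at a time.

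Our simulation of space-bounded computation uses a bootstrapping idea of Impagliazzo and Wigderson [14] and Trevisan and Vadhan [25]: learn one level of a self-reducible polynomial, correct it, and use it to label the next level. Degree reduction is from Shen [20]. Iterated amplification [8] proposes a similar recursion for training, and computation under faults is studied in [12, 21]. The additional difficulty here is that the input is an unknown distribution, which must itself be encoded by the faulty oracle.

The combinatorial core of our trichotomy is the dichotomy of Thapper and Živný [24] for finite-valued constraint satisfaction, together with [15]. We use these as stated facts. What we add is the passage to regret reductions and the unconditional separation of the classes. Linear programming also governs constant-time [26] and anonymous distributed [3] constraint solving, but our reductions are not local algorithms: they may hash and combine features arbitrarily.

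Our lower bound simulates the oracle by shallow circuits, in the spirit of Stockmeyer [23], and applies the sharpened form [13] of Braverman's theorem [7].

## 3 The Reduction Model

### 3.1 Basic Definitions

**Definition 1.** *A* learning task *gives, for each $n$, a set of examples, a prediction space $Y$, and a loss $L_D(h)\in[0,1]$ for every distribution $D$ over examples and every $h:\{0,1\}^n\to Y$. Examples and predictions are strings of length $\mathrm{poly}(n)$. The* regret *of $h$ is $L_D(h)-\min_{h'}L_D(h')$. The task is* stable *if $|L_D(h)-L_{D'}(h)|\le \mathrm{poly}(n)\,\mathrm{TV}(D,D')$, where TV is total variation distance.*

**Definition 2.** *A* relational task *of arity $s$ is a tuple $(K,Y,\ell)$ with $K,Y$ finite and $\ell:K\times Y^s\to[0,1]\cap\mathbb Q$. Its examples are tuples $(x_1,\dots,x_s,k)$, and*
$$L_D(h)=E_D\,\ell(k,h(x_1),\dots,h(x_s)).$$

Relational tasks are stable. The points of an example may be dependent and may repeat. Arity one gives ordinary supervised learning. Throughout, $r=|Y|$.

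| Task | $K$ | $\ell$ |
|---|---|---|
| Binary classification | $\{\pm1\}$ | $I(y_1\ne k)$ |
| Semi-supervised | $Y\cup\{\text{same}\}$ | $I(y_1\ne k)$ if $k\in Y$, else $I(y_1\neq y_2)$ |
| Ranking, hinge loss | one element | $(1+y_2-y_1)_+/r$, with $Y=\{1,\dots,r\}$ |
| Ranking, 0/1 loss | one element | $I(y_1\le y_2)$, with $Y=\{1,\dots,r\}$ |
| $r$-way clustering | {same, different} | $I(y_1,y_2\text{ violate }k)$ |

*Clustering* alone means $r=2$. Outlier detection with similarity information is a two-class semi-supervised task, in which data are labeled normal and reference points abnormal. In binary classification with label $b$, predicting the wrong sign at a feature $z$ incurs regret $|E[b\mid z]|$.

A relational task is *trivial* if some label $y$ satisfies $\ell(k,y,\dots,y)=\min\ell(k,\cdot)$ for all $k$.

A *voting rule of order $j$* is a distribution over symmetric maps $g:Y^j\to Y$ such that, for all $k$ and all $\bar y^1,\dots,\bar y^j\in Y^s$,
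$$E_g\,\ell(k,g(\bar y^1,\dots,\bar y^j))\le\frac1j\sum_i\ell(k,\bar y^i).$$
Here $g$ acts coordinatewise. These are the symmetric fractional polymorphisms of [24]. A task is *mergeable* if it has a voting rule of order two, which is a finite linear feasibility problem.

### 3.2 Reductions

**Definition 3.** *A* reduction *with $T$ calls and budgets $m,M\geq1$ works as follows.*

- *Before each call, and once after the last, it draws public coins and $m$ public examples from $D$.*
- *Call $t$ is specified by an* encoder*. It reads the public draws so far, $m$ fresh examples and private coins. It evaluates $h_1,\dots,h_{t-1}$ at most $M$ times and outputs one example of the target task. The oracle returns a hypothesis $h_t$ for the distribution $D_t$ of this example.*
- *A* decoder *computes $h(x)$ from $x$, the public draws and at most $M$ evaluations of the $h_t$.*

*An $\epsilon$-oracle returns an $h_t$ whose expected regret on $D_t$, given the past, is at most $\epsilon$. It may know $D$ and all past draws. The reduction has* accuracy $\delta$ at tolerance $\epsilon$ *if its expected regret is at most $\delta$ for every $D$ and every $\epsilon$-oracle.*

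As in [4], parallel calls can be combined into one by adding an index to the features.

**Definition 4.** *Write $\mathcal A\preceq\mathcal B$ if, for every $\delta>0$, there are reductions from $\mathcal A$ to $\mathcal B$ of accuracy $\delta$ whose parameters $T,m,M,\epsilon>0$ do not depend on $n$. Two tasks are* equivalent *if each reduces to the other in this sense.*

*A* learning machine *is a uniform family of reductions to binary classification in which $T,m,M,1/\epsilon$ and the running times of encoders and decoder are polynomial in $n$ and $1/\delta$. It* solves *a task if it has accuracy $\delta$ for all $n,\delta$.*

The relation $\preceq$ is transitive: answer each call of the first reduction by running the second, with accuracy equal to the first one's tolerance. Learning machines use fair coins. We ignore the exponentially small error in simulating other random choices.

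**Definition 5.** *A* table algorithm *$S$ has read access to the table of probabilities $D(e)$, given as $\rho$-bit dyadic numbers. On input $n,\delta,x$ and a random seed, it outputs a prediction. Its space and seed length are polynomial in $n,1/\delta,\rho$. Each seed defines a hypothesis $S^D$. The algorithm* solves *a task if the expected regret of $S^D$ is always at most $\delta$.*

The table has exponentially many entries, so this space is polylogarithmic in its size. It suffices, for instance, to invert matrices indexed by the whole feature space.

### 3.3 Main Theorems

**Theorem 1.** *(Power of learning machines) A stable task is solved by a learning machine if and only if it is solved by a table algorithm. More precisely:*

*(a) For every table algorithm $S$ there is a learning machine whose hypothesis, with probability at least $1-\delta$, is exactly $S^{\tilde D}$ for some $\tilde D$ with $\mathrm{TV}(D,\tilde D)\le\delta$. The seed is independent of this event and of $\tilde D$.*

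*(b) Every learning machine, run with a suitable zero-regret oracle, is simulated by a table algorithm.*

**Theorem 2.** *(Trichotomy) Every relational task reduces to clustering. Trivial tasks need no oracle. Nontrivial mergeable tasks are equivalent to binary classification. All other relational tasks are equivalent to clustering. The three classes are distinct under $\preceq$.*

**Theorem 3.** *(Clustering versus classification)*

*(a) There is $\delta_0>0$ such that every reduction from clustering to binary classification with accuracy $\delta_0$ at tolerance $\epsilon\le1/2$ satisfies*
$$T\log\frac{T(m+M)}{\epsilon}=\Omega(n),$$
*whatever its running time.*

*(b) A learning machine solves clustering if and only if $\mathsf{NP}\subseteq\mathsf{polyL}$. In that case every relational task is solved by a learning machine.*

By (a), polynomial budgets require $\Omega(n/\log n)$ adaptive calls. With a constant number of calls, $(m+M)/\epsilon$ must be exponential.

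## 4 Reductions Between Relational Tasks

In this section $C$ denotes a constant depending only on the task, not always the same one.

| From | To | Regret | #Calls |
|---|---|---|---|
| any relational task | clustering | $C\epsilon$ | 1 |
| any mergeable task | classification | $C\epsilon+\delta$ | $\mathrm{poly}(1/\delta)$ |
| classification | any nontrivial task | $C\epsilon$ | 1 |
| clustering | any non-mergeable task | $C\epsilon$ | 1 |

### 4.1 Reduction from Any Relational Task to Clustering

**Proposition 1.** *Every relational task reduces to clustering with one call and regret at most $C\epsilon$. The reduction is efficient and uses features of length $O(n)$.*

*Proof.* Fix a surjection $\{0,1\}^w\to Y$. The loss becomes a function $f_k(u)$ of $sw$ bits. With dist denoting Hamming distance, a standard quadratization [11] gives
$$f_k(u)=1+\min_{z}\sum_{a\in\{0,1\}^{sw}}(1-f_k(a))\,z_a\,(2\,\mathrm{dist}(u,a)-1),\qquad z_a\in\{0,1\}.$$
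Indeed, only the term $a=u$ can be negative.

Create a point $(x,i)$ for bit $i$ of the prediction at $x$, a point $(e,a)$ for the variable $z_a$ of example $e$, and one anchor point $o$. From a clustering $g$ with values $\pm1$, read the bit of a point $v$ as $(1-g(v)g(o))/2$. These bits define the hypothesis $h$.

The quadratic above becomes a constant plus terms $c\,g(v)g(v')$. Up to an additive constant, each term is $2|c|$ times the loss of a "same" example if $c<0$, or of a "different" example if $c>0$. The encoder outputs that example with probability $2|c|/C$. With the remaining probability it outputs $(o,o,\text{same})$.

Thus $C$ times the loss of $g$ is at least $L_D(h)$ plus a constant depending only on $D$. Equality holds when the auxiliary points are labeled optimally, and every $h$ arises in this way. Subtracting the optimal losses proves the claim. ∎

This extends to any loss that is a continuous function of the joint law of $(k,h(x_1),\dots,h(x_s))$, such as outlier detection with a penalty on the fraction flagged. Evaluate the function on the empirical law of $j$ independent examples and round it. This gives a relational loss of arity $js$ whose expectation approximates the original uniformly as $j$ grows.

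### 4.2 Reduction from Mergeable Tasks to Binary Classification

We use the fact that a mergeable task has voting rules of every order [15].

**Proposition 2.** *Every mergeable task reduces to binary classification with expected regret at most $C\epsilon+\delta$.*

*Proof.* We run the Frank–Wolfe method [10], used for reductions in [18], and then vote.

For distributions $\bar\mu=(\mu_1,\dots,\mu_s)$ on $Y$, let $\varphi_k(\bar\mu)$ be the least expected value of $\ell(k,\cdot)$ over their couplings. This function is convex. Changing one marginal changes it by at most the total variation distance, so it is $\Lambda$-Lipschitz in Euclidean norm, with $\Lambda=\sqrt{rs}$. Its Moreau envelope
$$\psi_k(\bar\mu)=\min_{\bar\nu}\Big\{\varphi_k(\bar\nu)+\|\bar\mu-\bar\nu\|^2/(2\eta)\Big\}$$
is convex and satisfies $\varphi_k-\eta\Lambda^2/2\le\psi_k\le\varphi_k$. Its gradient is $1/\eta$-Lipschitz and has norm at most $2\Lambda$.

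For a map $\mu$ from points to distributions on $Y$, put $\Phi(\mu)=E_D\psi_k(\mu(x_1),\dots,\mu(x_s))$. Identify labels with point masses. If $f^*$ is an optimal hypothesis, then $\Phi(f^*)\le L_D(f^*)$.

Start with a constant hypothesis $f_1$, and let $\mu^t$ be the average of $f_1,\dots,f_t$. In call $t$, draw an example, a position $j$ and a pair of labels $y<y'$. Let $c$ be block $j$ of $\nabla\psi_k(\mu^t(x_1),\dots,\mu^t(x_s))$. Output the feature $(x_j,y,y')$ with a binary label of mean $(c_{y'}-c_y)/(4\Lambda)$. A positive prediction means that $y$ beats $y'$. Let $f_{t+1}(x)$ be a label with the most wins.

Such a label beats every other label directly or through one intermediate. Its excess conditional cost is therefore at most $4\Lambda$ times the sum of the pairwise regrets at $x$. If $\epsilon_t$ is the regret of the call, this gives
$$\langle\nabla\Phi(\mu^t),f_{t+1}-f^*\rangle\le2s\Lambda r^2\epsilon_t=C\epsilon_t .$$
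Put $a_t=\Phi(\mu^t)-L_D(f^*)$. Smoothness and convexity yield
$$(t+1)a_{t+1}\le ta_t+C\epsilon_t+\frac{s}{\eta(t+1)}.$$
Hence $E\,a_T\le C\epsilon+(1+s\ln T/\eta)/T$.

Finally, draw $g$ from a voting rule of order $T$ and output $h(x)=g(f_1(x),\dots,f_T(x))$. For a given example, round an optimal coupling of the $\mu^T(x_j)$ down to multiples of $1/T$. The leftover marginals are multiples of $1/T$ and have mass at most $r^s/T$. Couple them in any way using multiples of $1/T$.

This produces $T$ label tuples with the same histograms as the votes, and with average loss at most $\varphi_k+r^s/T$. Since $g$ is symmetric, the voting inequality bounds the expected loss of $h$ on the example by the same quantity. The expected regret is thus at most $E\,a_T+\eta\Lambda^2/2+r^s/T$. Choose $\eta$ small and then $T$ large. ∎

### 4.3 Reduction from Binary Classification to Any Nontrivial Task

**Proposition 3.** *Binary classification reduces to every nontrivial relational task with one call and regret at most $C\epsilon$.*

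*Proof.* List all examples on distinct points of a set $W$ of size $rs$. Every labeling of $W$ gives the same label to some $s$ points, so by nontriviality no labeling minimizes the loss of all listed examples. Take the shortest prefix of the list with no common minimizer. Let $J_1$ be its last example and $J_0$ the uniform distribution on the earlier ones. No labeling is optimal for both.

Let $J_\pi=(1-\pi)J_0+\pi J_1$, and let $O(\pi)$ be its optimal loss. The function $O$ is concave and piecewise linear. It is not linear, since otherwise an optimum at $1/2$ would be optimal at both ends. Choose a breakpoint $\pi_0$, with left and right slopes $a_->a_+$. Choose $\xi>0$ such that $[\pi_0-\xi,\pi_0+\xi]\subset(0,1)$ contains no other breakpoint.

Given $(x,b)$, the encoder draws from $J_{\pi_0+\xi b}$ on the points $\{x\}\times W$. Conditioned on $x$, this is $J_\pi$ with $\pi=\pi_0+\xi\theta$ and $\theta=E[b\mid x]$. The decoder reads the labeling $\sigma$ of these points. It predicts $+1$ exactly when $L_{J_1}(\sigma)-L_{J_0}(\sigma)<(a_-+a_+)/2$.

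If $\theta>0$ and the prediction is $-1$, then
$$L_{J_\pi}(\sigma)\ge O(\pi_0)+\xi\theta\,\frac{a_-+a_+}{2}=O(\pi)+\xi\theta\,\frac{a_--a_+}2 .$$
The case $\theta<0$ is symmetric. Average over $x$. ∎

### 4.4 Reduction from Clustering to Any Non-Mergeable Task

Call a function *expressible* if it is a nonnegative combination of loss terms, minimized over auxiliary variables, where some arguments may be fixed to given labels. We use the following result [24, Theorem 6 and Lemma 1].

*If a task is not mergeable, there is a map $g_0$ in the support of an order-one voting rule such that the task restricted to $g_0(Y)$ has two properties.*

1. *Its order-one voting rules are supported on permutations.*
2. *For some labels $a\ne b$, it expresses functions $u$ and $f$ with $\arg\min u=\{a,b\}$ and $f(a,b)=f(b,a)<f(a,a)=f(b,b)$.*

**Proposition 4.** *Clustering reduces to every non-mergeable task with one call and regret at most $C\epsilon$.*

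*Proof.* Let the rule give $g_0$ probability $p_0$. Since $E_gL_D(g\circ h)\le L_D(h)$, the regret of $g_0\circ h$ is at most $1/p_0$ times that of $h$. In particular, restricting to $g_0(Y)$ preserves the optimal loss. We may therefore assume that $Y$ itself has properties 1 and 2.

*Anchors.* Let $\Pi$ be the union of the supports of the order-one rules. By averaging, one rule has support $\Pi$. Its maps are permutations, so summing $E_\pi\ell(k,\pi\bar y)\le\ell(k,\bar y)$ over $\bar y$ shows that equality always holds. Expanding the square then gives $\sum_{\bar y}E_\pi(\ell(k,\pi\bar y)-\ell(k,\bar y))^2=0$. So every $\pi\in\Pi$ preserves $\ell$.

Consider the zero-sum game in which the maximizer picks $(k,\bar y)$, the minimizer picks $\pi:Y\to Y$, and the payoff is $\ell(k,\pi\bar y)-\ell(k,\bar y)$. Its value is zero: the minimizer can pick the identity, and the maximizer can pick a $\bar y$ of least loss. The minimizer's optimal strategies are exactly the order-one rules. By strict complementarity, the maximizer has an optimal strategy $P$ that earns at least some $\gamma\in(0,1]$ against every $\pi\notin\Pi$.

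Read $P$ as a distribution over examples $(o_{y_1},\dots,o_{y_s},k)$ on anchor points $o_y$. The labelings $o_y\mapsto\pi(y)$ with $\pi\in\Pi$ are optimal for $P$. All others have regret at least $\gamma$.

*Gadgets.* For a large constant $A$, put
$$F_{\rm different}(y,y')=f(y,y')+Au(y)+Au(y'),$$
$$F_{\rm same}(y,y')=\min_w\,\{F_{\rm different}(y,w)+F_{\rm different}(w,y')\}.$$
Neither function increases when labels outside $\{a,b\}$ are replaced by $a$. On $\{a,b\}$, each $F_k$ equals a constant plus $\Delta=f(a,a)-f(a,b)$ times the clustering loss.

Given $(x,x',k)$, the encoder writes out the terms of $F_k$. It uses auxiliary points private to this example and replaces each fixed label $y$ by $o_y$. It outputs each term with probability equal to its weight divided by $C'$, where $C'$ is large enough that the total is at most $\gamma/4$. Otherwise it draws from $P$.

If the oracle labels the anchors by some $\pi\in\Pi$, the decoder applies $\pi^{-1}$, which preserves the loss. It then replaces labels outside $\{a,b\}$ by $a$. If the anchor labeling is outside $\Pi$, the decoder outputs a constant.

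A labeling of the second kind loses at least $(1-\gamma/4)\gamma-\gamma/4\ge\gamma/2$ more than any labeling with correct anchors. A labeling of the first kind has loss at least a constant plus $\Delta/C'$ times the clustering loss, and equality is attainable for every clustering. Regret therefore grows by a factor of at most $\max(C'/\Delta,2/\gamma)$. ∎

## 5 Reduction from Space-Bounded Computation to Binary Classification

A small-space computation may depend on every entry of its input, while the oracle may corrupt a fraction of any table it learns. We first fix a slightly perturbed input in an error-correcting encoding. All later computation on that input is exact.

### 5.1 The Algorithm

Pad so that examples have $n$ bits, with $n$ a power of two. Work over $\mathbb F=\mathbb F_p$, where $p\ge 2d+3$ is prime for every degree bound $d$ used below.

**Caching.** Suppose the encoder can evaluate $G:\mathbb F^a\times\{0,1\}^b\to\mathbb F$, and every *slice* $G(\cdot,u)$ is a polynomial of total degree at most $d$. Train a classifier to predict a random bit of $G(y,u)$ from a uniform $(y,u)$ and the position of the bit. Its answers, read modulo $p$, define a function $g$. Put
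$$R_u(y,v)=\sum_{j=1}^{d+1}(-1)^{j+1}\binom{d+1}{j}g(y+jv,u).$$
If $g(\cdot,u)$ has degree at most $d$, this equals $g(y,u)$.

After the classifier is returned, draw $J$ public uniform pairs $(y_i,v_i)$. Slice $u$ *passes* if $R_u(y_i,v_i)=g(y_i,u)$ for all $i$. The *cached* function $P$ is zero on slices that fail. On the others, $P(y,u)$ is the most frequent value among the $R_u(y,v_i)$. Evaluating $P$ uses only the newest classifier, so evaluation costs do not compound.

**Stage 1: learn a sampler.** This is Probing [17] applied to each bit. Let $B$ be a power of two and $\theta_j=(j-\frac12)/B$ for $j=1,\dots,B$. Given an example $e$, choose $i,j$ uniformly. Output the feature $(i,e_1\cdots e_{i-1},j)$ with a label of mean $e_i-\theta_j$.

The sampler generates bits in order. For each bit it picks a random $j$ and outputs 1 if the classifier is positive. Let $A(\omega,i)$ be its $i$th bit on coins $\omega$. Then $A$ is a Boolean function of $\nu=n\log_2B+\log_2n$ bits.

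**Stage 2: encode the sampler.** Let $P_0=A$. Given $P_i:\mathbb F^i\times\{0,1\}^{\nu-i}\to\mathbb F$, cache
$$G((y,t),u)=(1-t)P_i(y,0u)+tP_i(y,1u)$$
with degree bound $i+1$, and call the result $P_{i+1}$. Define $\tilde A(w)=P_\nu(w)^{p-1}\in\{0,1\}$ for Boolean $w$. Let $\tilde D$ be the law of $(\tilde A(\omega,1),\dots,\tilde A(\omega,n))$ for uniform $\omega$.

**Stage 3: run $S$.** Call a table $\{0,1\}^a\to\mathbb F$ *stored* if its multilinear extension has been cached, with $b=0$. To store the table of a polynomial $Q$ that the encoder can evaluate, apply
$$Q\mapsto(1-y_j)\,Q|_{y_j=0}+y_j\,Q|_{y_j=1}$$
for each variable in turn, caching every result. Each step preserves the table and raises the total degree by at most one. Using $Q|_{y_j=0}+Q|_{y_j=1}$ instead sums out a Boolean variable. So we can store products of stored tables and sums over Boolean variables. In particular, we can store $\tilde A$ using $O(\log p)$ products.

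Entries of $\tilde D$ can be computed from $\tilde A$ by counting. Hence each bit of $S^{\tilde D}(x)$ is computed by a polynomial-space machine with oracle $\tilde A$. Put $x$, the seed and the bit index in its initial configuration. Let configurations have $c$ bits, and assume the machine ends in one of two fixed configurations and stays there.

Its next-configuration map has a polynomial-size circuit with one $\tilde A$ gate. Introduce a variable for each gate, and multiply the polynomials expressing that each gate is correct. For the oracle gate, with input $w$ and output $o$, use $o\tilde A(w)+(1-o)(1-\tilde A(w))$. Summing out the internal gate variables stores the transition matrix $N_0$. Then store
$$N_{j+1}(u,v)=\sum_wN_j(u,w)N_j(w,v),\qquad j<c .$$
The machine is deterministic, so $N_j(u,v)$ is the indicator that $u$ leads to $v$ in $2^j$ steps. The decoder draws the seed from the final public coins and reads the answer from $N_c$.

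### 5.2 Analysis

We use the low-degree test of Rubinfeld and Sudan [19]. If $R_u(y,v)\neq g(y,u)$ for at most a fraction $\tau\le1/(2(d+2)^2)$ of all pairs $(y,v)$, then $g(\cdot,u)$ differs from some polynomial of degree at most $d$ on at most a fraction $2\tau$ of the points.

**Lemma 1.** *For $\eta\in(0,1)$, one can choose $J$ and $1/\epsilon$ polynomial in $a,b,d,\log p,1/\eta$ so that the following holds with probability at least $1-\eta$. Every slice of $P$ has degree at most $d$, and all but a fraction $\eta$ of the slices equal those of $G$. In particular, $P=G$ when $b=0$.*

*Proof (of Lemma 1).* Fix $g$ and put $\tau=1/(8(d+2)^2)$. A slice that violates the test on more than a fraction $\tau$ of pairs passes with probability at most $e^{-\tau J}$.

Every other slice is $2\tau$-close to a polynomial $Q_u$. For fixed $y$, each point $y+jv$ is uniform. So $R_u(y,v)=Q_u(y)$ with probability at least $1-2\tau(d+1)\ge3/4$, and the most frequent value is wrong with probability at most $e^{-J/8}$. Choose $J$ so that
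$$2^b\big(e^{-\tau J}+p^ae^{-J/8}\big)\le\eta/2 .$$
Outside an event of this probability, each slice of $P$ is zero if it fails and is $Q_u$ if it passes.

Let $\gamma_u$ be the fraction of slice $u$ on which $g\ne G$. The binary problem is noise-free, so its regret is its error rate. The expected average of the $\gamma_u$ is therefore at most $\epsilon\lceil\log_2p\rceil$.

Slice $u$ fails with probability at most $J(d+2)\gamma_u$. Distinct polynomials of degree at most $d$ disagree on at least half the points, so $Q_u\ne G(\cdot,u)$ forces $\gamma_u\ge1/4$. The expected fraction of slices with either defect is at most $(J(d+2)+4)\epsilon\lceil\log_2p\rceil$. Choose $\epsilon$ to make this at most $\eta^2/2$, and apply Markov's inequality. ∎

*Proof (of Theorem 1).* (a) In Stage 1, fix a prefix whose next bit is 1 with probability $q$. The fraction of thresholds below $q$ is within $1/(2B)$ of $q$. At most one threshold is closer to $q$ than $1/(2B)$, and a wrong answer at any other costs regret at least $1/(2B)$. So the sampler's probability differs from $q$ by at most $2/B$ plus $2B$ times the regret at this prefix.

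Coupling the bits one at a time bounds the expected total variation error by $n(2/B+2B\epsilon)$. With $B$ and $1/\epsilon$ polynomial, the error is at most $\delta/2$ with probability at least $1-\delta/2$.

Now $\nu$, $c$ and all degree bounds are polynomial and do not depend on $p$. So $p$ and the number of calls $T$ can be polynomial as well. Take $\eta=\delta/(2T+2n\nu)$. With probability at least $1-\delta/2$, the conclusion of Lemma 1 holds in every caching call.

On this event, induction shows that every slice of $P_i$ has degree at most $i$. This includes slices the oracle has corrupted, so the next call satisfies the hypothesis of the lemma. On Boolean points $G$ agrees with $P_i$, and all slices contain equally many Boolean points. Each step therefore changes at most a fraction $\eta$ of the Boolean table.

Thus $\tilde A$ and $A$ differ on at most a fraction $\nu\eta$ of inputs. The two samplers differ on at most a fraction $n\nu\eta\le\delta/2$ of the coins, which gives $\mathrm{TV}(D,\tilde D)\le\delta$. Every call in Stage 3 is exact, so the hypothesis is $S^{\tilde D}$.

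(b) Use the seed to generate the public coins and, from the table, the public examples. A zero-regret classifier for call $t$ is
$$h_t(z)=\operatorname{sign}\sum_{e_1,\dots,e_m,\,\omega}\ \prod_iD(e_i)\cdot b\cdot I(\text{the encoder outputs feature }z).$$
Here $\omega$ ranges over private coins, $b$ is the label produced, and ties go to $+1$. The sum can be computed exactly in polynomial space, with recursive evaluations of earlier classifiers. The recursion has depth at most $T$, so the total space is polynomial.

For a stable task, regrets under $D$ and $\tilde D$ differ by at most $\mathrm{poly}(n)\delta$. Rescaling $\delta$ gives the stated equivalence. ∎

## 6 The Structure of Learning Reductions

### 6.1 Clustering Needs Many Calls

We use the following bound [13, Corollary 14]. There is a constant $c_0$ such that no AND/OR/NOT circuit of unbounded fan-in, size $Z\ge4$ and depth $d$ distinguishes a $(\log_2Z)^{c_0d}$-wise independent distribution from the uniform one with advantage $1/10$.

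*Proof (of Theorem 3(a)).* By Proposition 1, it suffices to prove the bound at accuracy $1/10$ for the relational task with loss $I(y_1\oplus y_2\oplus y_3\ne k)$. Composing with that proposition changes $n$, $M$ and the accuracy only by constant factors.

*Hard distributions.* Let $v=2^n$, and choose $N=16v$ triples of points independently and uniformly. View them as vectors over $\mathbb F_2$. If $j$ of them sum to zero, they involve at most $3j/2$ distinct points. The probability that such $j$ triples exist is at most
$$\binom Nj\binom v{\lfloor3j/2\rfloor}\Big(\frac{3j}{2v}\Big)^{3j}\le\big(C\sqrt{j/v}\big)^j .$$
So for a small constant $\kappa>0$ we can fix triples of which any $\kappa v$ are linearly independent.

For $\beta\in\{0,1\}^N$, let $D_\beta$ be uniform on these triples, with $k=\beta_i$ on triple $i$. If $\beta$ is generated by a uniformly random labeling, it is $\kappa v$-wise independent and the optimal loss is zero. If $\beta$ is uniform, Hoeffding's inequality shows that the optimal loss is at least $1/4$ except with probability $2^ve^{-2v}$.

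Consider the test that runs the reduction on $D_\beta$ and reports whether its hypothesis violates a random triple. It accepts with probability at most $1/10$ in the first case and at least $1/5$ in the second. We construct an $\epsilon$-oracle for which this test is a shallow circuit in $\beta$.

*The oracle.* Fix the public draws and earlier classifiers. Pad the encoder to make exactly $M$ evaluations, using a constant dummy classifier if needed. A *trial* consists of $m$ random triple indices, private coins, and uniform guesses for the $m$ bits of $\beta$ and the $M$ evaluations. Running the encoder on the guesses produces a pair $(z,b)$.

Call the trial *valid* if all guesses are right. This has probability exactly $2^{-m-M}$, and a valid trial produces a sample from $D_t$. Given the public draws, the distribution of trials does not depend on $\beta$.

For every possible $z$, draw $B=\lceil4/\epsilon^2\rceil$ blocks of $W=\lceil2^{m+M+1}/\epsilon\rceil$ independent trials, each conditioned on producing $z$. A block votes with the label of its first valid trial, and abstains if there is none. Let $h_t(z)$ be the sign of the total vote, with ties going to $+1$.

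Let $Q(z)$ be the probability that a trial produces $z$, and $\tau(z)$ the conditional probability that it is valid. Then $D_t(z)=2^{m+M}Q(z)\tau(z)$. Put $\theta=E_{D_t}[b\mid z]$ and $\pi=1-(1-\tau)^W$.

The average vote has mean $\pi\theta$ and standard deviation at most $B^{-1/2}$. A wrong sign requires a deviation of at least $\pi|\theta|$, so $\pi|\theta|\Pr[\text{wrong sign}]\le B^{-1/2}$. The expected regret at $z$ is thus at most $(1-\tau)^W+B^{-1/2}$. Since $\tau(1-\tau)^W\le1/W$, the overall expected regret is at most
$$2^{m+M}/W+B^{-1/2}\le\epsilon .$$

*The circuit.* Fix the public coins, the indices of the public examples and the tested triple. Branch on the at most $(T+1)m+1$ bits of $\beta$ that these reveal, and fix all trials in each branch. None of these random choices depends on $\beta$.

The value $h_t(z)$ is determined by the first valid trial in each block. It is therefore a DNF with at most $(W+1)^B$ terms in $BW$ validity bits. Each validity bit is an AND of $m$ literals of $\beta$ and $M$ earlier classifier values, or their negations, at fixed features. Each call thus adds constant depth, and adds $O(B\log W)$ to the logarithm of the size. The three decoder runs form a decision tree of depth $3M$ in classifier values.

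The test is consequently a distribution over circuits of depth $O(T)$ and size $Z$, with $\log Z\le(T(m+M)/\epsilon)^{O(1)}$. One of these circuits has advantage at least $1/10$. The cited bound gives $(T(m+M)/\epsilon)^{O(T)}\ge\kappa2^n$. ∎

### 6.2 Completeness

*Proof (of Theorem 2).* A trivial task is solved by a constant hypothesis, and the corresponding constant map makes it mergeable. Propositions 1–4 give the stated reductions and equivalences.

Theorem 3(a) shows that clustering does not reduce to classification. Classification does not reduce to a trivial task, because the oracle can always return the same constant. The reduction then has only $(T+1)m$ public examples, and its error on a uniformly random labeling tends to $1/2$ as $n$ grows. ∎

**Examples.** Choose the minimum or the maximum of two labels, each with probability $1/2$. This is a voting rule for every task of arity one. By submodularity, it is also one for two-class semi-supervised learning and for hinge-loss ranking. These tasks reduce to classification.

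Any symmetric map merges $(1,2)$ and $(2,1)$ into a tie. Hence $r$-way clustering and 0/1 ranking are complete for every $r\ge2$.

For semi-supervised learning with $r\ge3$, the labeled examples force $g(y,y')\in\{y,y'\}$. Merging $(1,1)$ with $(2,3)$ on a "same" example then forces $g(1,2)=g(1,3)=1$ with probability at least $1/2$. The corresponding events for labels 2 and 3 must also have probability at least $1/2$. The three events are disjoint, so no rule exists and the task is complete.

*Proof (of Theorem 3(b)).* Suppose $\mathsf{NP}\subseteq\mathsf{polyL}$. Then NP has quasipolynomial-time algorithms. For any relational task, prefix search finds the lexicographically first optimal hypothesis in time quasipolynomial in the table size. Since $\mathsf P\subseteq\mathsf{polyL}$, padding shows that each bit of that hypothesis is computable in polylogarithmic space. Theorem 1 supplies a learning machine.

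Conversely, suppose a learning machine solves clustering. By Proposition 1 and Theorem 1, a table algorithm solves the relational task whose examples are clauses of three literals.

We use the PCP theorem in the following form. For a constant $\gamma>0$, every language in NP has a polylogarithmic-space reduction to 3CNF formulas that are either satisfiable or have a fraction $\gamma$ of clauses violated by every assignment. (The reduction in [9] composes logarithmically many logarithmic-space steps.)

Approximate the uniform distribution on clauses within $\gamma/4$ by a dyadic distribution on the same clauses. Run the table algorithm with $\delta=\gamma/4$ on every seed, and compute the loss of each resulting hypothesis. If the formula is satisfiable, some loss is at most $\gamma/4$. Otherwise all losses are at least $3\gamma/4$. This decides the language in polylogarithmic space. ∎

## 7 Concluding Remarks

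A classification oracle, called polynomially often, supplies exactly the power of small-space computation on the data distribution. Among relational tasks there are two nontrivial primitives under dimension-free reductions, classification and clustering. Clustering is strictly the stronger.

Three problems remain open.

1. (representation) The oracle competes with all classifiers. Some binary problems in Section 5 are computationally hard, so that construction measures the power of the model and is not a practical algorithm. What can be done when the oracle competes only with a given hypothesis class?
2. (calls) The lower bound relates calls to circuit depth. Is there a converse that matches depth to the number of calls up to a constant factor?
3. (noise-free tasks) The trichotomy concerns regret on arbitrary distributions. How many classes arise when a hypothesis of loss zero is promised?
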